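\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\allowdisplaybreaks

\begin{document}

\title[Outliers and critical moments]{Outliers of polynomials in heavy-tailed random matrices: the critical moments $2,\ 8/3,\ 3,\ \dots,\ 4$}
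\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a polynomial in independent i.i.d., Wigner or elliptic random matrices and their adjoints. To each matrix we attach a crossing number $k\in\{1,2,\dots,\infty\}$, read off from the monomials of $P$. We prove that if the entries of each matrix have $4k/(k+1)$ finite moments, then with probability tending to one all eigenvalues of $P$ are close to the spectrum of its free limit, with holes filled in. If $P$ has nonnegative coefficients, no exponent above two can be lowered, already for real entries with symmetric laws. As a special case, a product of two or more independent normalized Wigner or elliptic matrices has spectral radius at most $1+o(1)$ under a second moment assumption alone, which answers a question of Han. Under the same moment assumptions we locate the outliers created by any deterministic perturbation of bounded rank and bounded norm.
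\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an $n\times n$ matrix with i.i.d. centered entries of variance $1/n$, and let $W$ be a Wigner matrix with the same normalization. The circular law for $X$ and the semicircle law for $W$ both hold with two moments. For the extreme eigenvalues the two models behave differently. The matrix $W$ has no outliers when the entries have four moments \cite{BY88}, whereas its largest eigenvalue diverges when they have tail index less than four \cite{ABP}. For $X$ the absence of outliers was also first proved with four moments \cite{BY86}. Bordenave, Caputo, Chafa\"i and Tikhomirov \cite{BCCT} lowered this to $2+\eta$ moments for symmetric laws, and Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCGZ} showed, by studying $\det(I-zX)$, that two moments are enough.

Han \cite{Han} extended the last result to products of i.i.d. matrices and to certain finite rank perturbations, and asked what happens for products of Wigner or elliptic matrices. The answer is not evident: such a product is non-Hermitian, but each of its factors may have diverging eigenvalues. Behind this lies a general question. \emph{Given a polynomial in independent random matrices, how many moments does each matrix need in order that the polynomial have no outliers?}

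For general polynomials the available results pass through operator norms. Strong convergence was proved by Haagerup and Thorbj{\o}rnsen \cite{HT} for the GUE and by Anderson \cite{And} for Wigner matrices with four moments. Belinschi, Bordenave, Capitaine and C\'ebron \cite{BBCC} described the outliers of polynomials in i.i.d. and deterministic matrices, again with four moments. Recently, convergence of the eigenvalue distribution to the Brown measure was obtained for the GUE in \cite{CKMYZ}, and for entries with bounded densities and $2+\eta$ moments in \cite{HanBrown}. Such convergence does not control individual eigenvalues.

In this paper we show that the exponents two and four are the two ends of a discrete sequence of critical exponents
$$
2,\quad \frac83,\quad 3,\quad \frac{16}{5},\quad\dots,\quad \frac{4k}{k+1},\quad\dots,\quad 4,
$$
where $k$ measures how much the monomials of the polynomial backtrack.

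We work with independent matrices $X_a=n^{-1/2}(\xi^a_{ij})_{1\le i,j\le n}$, $a=1,\dots,q$. The entries are complex and centered, and their laws do not depend on $n$. Each $X_a$ is declared to be of one of two types.
\begin{itemize}
\item \emph{I.i.d. type}: the $\xi_{ij}^a$ are i.i.d. with $\E|\xi^a_{ij}|^2=1$.
\item \emph{Elliptic type}: the pairs $(\xi^a_{ij},\xi^a_{ji})$, $i<j$, are i.i.d. with $\E|\xi^a_{12}|^2=\E|\xi^a_{21}|^2=1$. The diagonal entries are i.i.d. with finite variance and independent of these pairs.
\end{itemize}
The dependence within a pair is arbitrary, so real and complex Wigner matrices are of elliptic type. We write $\rho(\cdot)$ for the spectral radius.

\subsection{Spectral radius of products of Wigner and elliptic matrices}

We begin with the answer to the question in \cite[Section 1.1]{Han}.

\begin{theorem}\label{thm:product}
Let $q\ge2$ and let $X_1,\dots,X_q$ be as above, with no moment assumption beyond the second. For every $\epsilon>0$, with probability $1-o(1)$,
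$$
\rho(X_1X_2\cdots X_q)\le 1+\epsilon .
$$
\end{theorem}

For factors of i.i.d. type this is \cite[Theorem 1.1]{Han}; see also \cite{COW} for four moments and \cite{HL} for variance profiles. For elliptic factors, the free probability methods of \cite{HanBand} require bounded operator norms, which excludes tail index less than four. Theorem \ref{thm:product} is an upper bound. The matching lower bound follows whenever the eigenvalue distribution is known to converge to the usual limit on the unit disk, for instance in the setting of \cite{ORSV}.

\subsection{General polynomials: a hierarchy of moment conditions}

Let $P=p_\emptyset+\sum_w p_w w$ be a fixed polynomial in the noncommuting letters $X_a,X_a^*$ that involves every index $a$. Its \emph{monomials} are the nonempty words $w$ with $p_w\neq0$.

Let $\Gamma$ be the free product of $q$ cyclic groups with generators $\gamma_1,\dots,\gamma_q$, where $\gamma_a$ has infinite order if $X_a$ is of i.i.d. type and order two if $X_a$ is of elliptic type. The Cayley graph of $\Gamma$, whose \emph{$a$-edges} are the pairs $\{\gamma,\gamma\gamma_a\}$, is a tree. Reading $X_a$ as $\gamma_a$ and $X_a^*$ as $\gamma_a^{-1}$ turns a word into a walk on this tree, started at the identity. A word is \emph{trivial} if its walk is closed.

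\begin{definition}
The \emph{crossing number} $k_a\in\{1,2,\dots,\infty\}$ is the supremum, over all finite products of monomials of $P$ and all $a$-edges, of the number of times the walk of the product traverses that edge, in either direction. We put
$$
\alpha_a=\frac{4k_a}{k_a+1}\quad\text{if }k_a<\infty,\qquad \alpha_a=4\quad\text{if }k_a=\infty .
$$
\end{definition}

In the following examples $W,W_1,W_2,W_3$ are Wigner matrices and $X,Y$ are of i.i.d. type.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
$P$ & crossing numbers & exponents $\alpha_a$\\ \hline
$W_1W_2$, or $XYX^*Y^*$ & $1,\ 1$ & $2,\ 2$\\
any polynomial in $X,Y$ without adjoints & $1,\ 1$ & $2,\ 2$\\
$W_1^2W_2W_3$ & $2,\ 1,\ 1$ & $8/3,\ 2,\ 2$\\
$X^2X^*$ & $3$ & $3$\\
$W^kX$ & $k,\ 1$ & $4k/(k+1),\ 2$\\
$W+X$ & $\infty,\ 1$ & $4,\ 2$\\
$W_1W_2+W_2W_1$ & $\infty,\ \infty$ & $4,\ 4$
\end{tabular}
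\end{center}

Let $c=(c_1,\dots,c_q)$ be free elements of a $C^*$-algebra with faithful trace $\tau$, whose real and imaginary parts form a centered semicircular family with $\tau(c_ac_a^*)=1$ and $\tau(c_a^2)=\E[\xi^a_{12}\xi^a_{21}]$. Denote by $\Sigma_P$ the union of the spectrum of $P(c)$ and the bounded components of its complement, and set
$$
\Lambda_\epsilon=\{\lambda\in\CC:\operatorname{dist}(\lambda,\Sigma_P)\ge\epsilon\}.
$$
Our main result is the following.

\begin{theorem}\label{thm:main}
Assume that $\E|\xi_{ij}^a|^{\alpha_a}<\infty$ for all $a,i,j$. Then for every $\epsilon>0$, with probability $1-o(1)$, the matrix $P(X)$ has no eigenvalue in $\Lambda_\epsilon$.

For the indices $a$ with $k_a<\infty$, the moment assumption may be weakened to finite variance together with $\Prob(|\xi^a_{ij}|>t)=o(t^{-\alpha_a})$ as $t\to\infty$.
\end{theorem}

For polynomials with nonnegative coefficients, and in particular for every single word, each of these exponents is optimal.

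\begin{theorem}\label{thm:sharp}
Assume that $P$ has nonnegative coefficients, that all entries are real with symmetric laws, and that the matrices of elliptic type are symmetric. If $\E|\xi^a_{12}|^\beta=\infty$ for some $a$ and some $0<\beta<\alpha_a$, then there is $\eta>0$ such that
$$
\limsup_{n\to\infty}\Prob\big(\rho(P(X))\ge n^\eta\big)>0 .
$$
\end{theorem}

We do not claim optimality for other coefficients, where different monomials may cancel. The exponent has a simple heuristic explanation. A word with crossing number $k$ can use one large entry $x$ at most $k$ times before it has to leave, and coming back through the rest of the matrix costs a factor $n^{-1/2}$. So $x$ should be harmless when $|x|^k\ll\sqrt n$. With tail index $\alpha$ the largest entry has size $n^{2/\alpha-1/2}$, and the two scales meet at $\alpha=4k/(k+1)$.

The difficulty is that many large entries are present at once, and near two moments they form connected clusters of unbounded size. The method of \cite{BCGZ,Han} handles this through the orthogonality of principal minors. That orthogonality is lost when an entry occurs twice in the determinant, and then the characteristic polynomial need not even be square integrable. We expand it instead in Hermite polynomials of the entries. The terms that are linear in each entry only see the covariance, so they are controlled by a Gaussian model, to which the free probability estimates of Bandeira, Boedihardjo and van Handel \cite{BBvH} apply. The other terms are indexed by systems of walks. An Euler characteristic inequality (Lemma \ref{lem:crossing}) shows that these carry exactly enough factors $n^{-1/2}$ to pay for the large entries, to all orders of the expansion.

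Several ingredients are borrowed. The route from tightness and truncation to a zero-free limit is that of \cite{BCGZ}. Discarding the event that a product of entries along a subgraph is too large is an idea from \cite{BCCT}. Linearization is standard \cite{HT,And}, and the lifting of walks in Lemma \ref{lem:crossing} is in the spirit of Stallings' foldings \cite{Sta}.

\subsection{Finite rank perturbations}

Write $G_P(\lambda)=\tau((\lambda-P(c))^{-1})$. If all crossing numbers are finite, no product of monomials is trivial, and therefore $G_P(\lambda)=(\lambda-p_\emptyset)^{-1}$ outside $\Sigma_P$.

\begin{theorem}\label{thm:perturb}
Under the assumptions of Theorem \ref{thm:main}, for every $\epsilon>0$ the following limits hold in probability, uniformly in $\lambda\in\Lambda_\epsilon$.
\begin{enumerate}
\item For deterministic unit vectors $u_n,v_n\in\CC^n$,
$$
(1+|\lambda|^2)\,\big|v_n^*(\lambda-P(X))^{-1}u_n-G_P(\lambda)v_n^*u_n\big|\to0 .
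$$
\item For deterministic matrices $C_n$ of bounded rank and bounded norm,
$$
\frac{\det(\lambda-P(X)-C_n)}{\det(\lambda-P(X))}-\det(I-G_P(\lambda)C_n)\to0 .
$$
\item Suppose that $p_\emptyset=0$ and all $k_a=1$. For deterministic $\mathbf C=(C^1_n,\dots,C_n^q)$ of bounded rank and bounded norm,
$$
\frac{\det(\lambda-P(X+\mathbf C))}{\det(\lambda-P(X))}-\det(I-\lambda^{-1}P(\mathbf C))\to0 .
$$
\end{enumerate}
If the deterministic determinant in (2) or (3) converges to a function with no zero on $\partial\Lambda_\epsilon$, then the eigenvalues of the perturbed matrix in $\Lambda_\epsilon$ converge in probability, with multiplicity, to the zeros of that function in $\Lambda_\epsilon$.
\end{theorem}

With four moments, results of this kind are due to Tao \cite{Tao} for one i.i.d. matrix, to O'Rourke and Renfrew \cite{OR} for one elliptic matrix, and to \cite{COW,BBCC} for products and polynomials of i.i.d. matrices. With two moments, \cite{Han} treats one i.i.d. matrix when the perturbation has boundedly many nonzero entries or entries of size $O(1/n)$, and products of i.i.d. matrices in the first of these cases.

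\begin{remark}
Part (1) also covers i.i.d. matrices with nonzero mean and two moments, a case raised in \cite[Remark 1.3]{Han}. Let $u=n^{-1/2}(1,\dots,1)^T$ and $\theta_n=\mu\sqrt n$ with $\mu\neq0$. The eigenvalues of $X+\theta_nuu^*$ with $|\lambda|\ge1+\epsilon$ are the solutions of $\lambda=\theta_n\lambda u^*(\lambda-X)^{-1}u=\theta_n(1+o(1)/\lambda)$. By Rouch\'e's theorem, with probability $1-o(1)$ there is exactly one, and it equals $\mu\sqrt n+o(1)$.
\end{remark}

\section{Linearization and the Gaussian model}

Constants $C$ and $c_0>0$ may change from line to line. They may depend on $P$, on the entry laws and on the domain $U$ fixed below, and $n$ is always large. Adding a constant to $P$ does not change the crossing numbers, so we assume $0\in\Sigma_P$ in Sections 2--5. Then
$$
\Omega=\{0\}\cup\{1/\lambda:\lambda\notin\Sigma_P\}
$$
is a connected open subset of $\CC$, and $\{0\}\cup\{1/\lambda:\lambda\in\Lambda_\epsilon\}$ is a compact subset of $\Omega$. We fix a simply connected domain $U\ni0$ with compact closure in $\Omega$. Every point of $\Omega$ lies in such a domain.

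\subsection{Sites and the linear pencil}

A \emph{site} of index $a$ is an ordered pair $(i,j)\in[n]^2$ if $X_a$ is of i.i.d. type, and an unordered pair $\{i,j\}$ if it is of elliptic type; $i=j$ is allowed. The sites are the edges of a multigraph on $[n]$. We orient $(i,j)$ from $i$ to $j$, and unordered pairs arbitrarily. For a site $e$ of index $a$ put $k_e=k_a$. For a set $H$ of sites, let $V(H)$ be the set of their endpoints and
$$
\chi(H)=|V(H)|-|H| .
$$

The one or two matrix entries at a site $e$, and their conjugates, are fixed complex linear forms in $x_e=n^{-1/2}\xi_e$, where $\xi_e$ is a centered real random vector of dimension at most four with identity covariance. The $\xi_e$ are independent, have finitely many different laws, and inherit the tail assumptions. Each letter $\ell$ is thus a matrix $X_\ell(x)$ that is linear in $x=(x_e)$. We extend it linearly to complex $x$.

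Build a directed graph from a base state $0$ by attaching, for each monomial $w=\ell_1\cdots\ell_l$, a directed cycle of length $l$ through $0$ whose arrows are labelled $\ell_1,\dots,\ell_l$. Let $r$ be the number of states. An arrow $\sigma$ goes from $\sigma^-$ to $\sigma^+$ and has label $\ell(\sigma)$. Its weight is $b_\sigma=zp_w$ if it is the first arrow of $w$, and $b_\sigma=1$ otherwise. Define
$$
L=L(z;x)=I-zp_\emptyset E_{00}\otimes I_n-\sum_\sigma b_\sigma E_{\sigma^-\sigma^+}\otimes X_{\ell(\sigma)}(x).
$$
The block of $L$ on the nonzero states is unipotent, and Schur's formula gives
\begin{equation}\label{eq:schur}
\det L=\det(I-zP(X)),\qquad (L^{-1})_{00}=(I-zP(X))^{-1}.
\end{equation}
Let $L(z;c)$ be the same expression with $c_a,c_a^*$ substituted for the letters. It is invertible for $z\in\Omega$. Put
$$
R_0=(\id\otimes\tau)\,L(z;c)^{-1}\in M_r(\CC),\qquad R_1=L^{-1}-R_0\otimes I_n .
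$$
We also write $R_0$ for $R_0\otimes I_n$.

For states $s,t$, write $s\rightsquigarrow t$ if some directed path from $s$ to $t$, possibly empty, spells a trivial word. The trace of a word in $c$ is a sum over noncrossing pairings, and two letters can only be paired if they are inverse to each other in $\Gamma$. Hence nontrivial words have trace zero. Expanding in powers of $z$ and continuing analytically, we get
\begin{equation}\label{eq:pattern}
R_0(s,t)=0\ \text{ on }\Omega\quad\text{unless } s\rightsquigarrow t .
\end{equation}

\subsection{Minors of the Gaussian resolvent}

We need the following known results.

\begin{lemma}[\cite{BBvH,BvH}]\label{lem:free}
Let $S=A_0+\sum_iA_ig_i$ have dimension $2rn$, with $A_i$ self-adjoint and $g_i$ independent standard real Gaussians. Let $S_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with $s_i$ free standard semicirculars. Assume that $\|\sum_{i\ge1} A_i^2\|\le C$ and that the covariance matrix of the entries of $S$ has norm at most $C/n$. Fix $\delta>0$.
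\begin{enumerate}
\item With probability at least $1-e^{-c_0n}$, $\operatorname{sp}(S)\subset\operatorname{sp}(S_{\rm free})+[-\delta,\delta]$.
\item For $\varphi\in C_c^\infty(\mathbb R)$, $\|\E\varphi(S)-(\id\otimes\tau)\varphi(S_{\rm free})\|\le C_\varphi/n$.
\item Let $S'-A_0$ be a sum of independent centered self-adjoint matrices of norm $O(n^{-1/2})$, with the same covariance as $S$. Then the inclusion in (1) holds for $S'$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

Part (1) is \cite[Theorem 2.1]{BBvH}. Part (2) follows by the Helffer--Sj\"ostrand formula from \cite[Theorem 2.8]{BBvH}, which bounds the same difference for the resolvent at $\zeta$ by $Cn^{-1}|\operatorname{Im}\zeta|^{-5}$. Part (3) is (1) combined with the spectrum universality theorem of \cite[Section 2.2]{BvH}.

Let $g,g',g''$ be independent arrays, indexed like $x$, of i.i.d. real $N(0,1/n)$ variables. For $\kappa>0$ and a polynomial $F(x)$ put
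$$
\tilde g=g+\sqrt{\kappa/2}\,(g'+\mathrm i g''),\qquad \|F\|_\kappa=\big(\E|F(\tilde g)|^2\big)^{1/2}.
$$
Each coordinate of $\tilde g$ satisfies $\E\tilde g^2=1/n$ and $\E|\tilde g|^2=(1+\kappa)/n$. The extra variance gives room that is needed in Lemma \ref{lem:L2}.

\begin{lemma}\label{lem:gauss}
There are $\kappa>0$ and a holomorphic function $\phi$ on $U$ with $\phi(0)=0$, both independent of $n$, such that
$$
f=f(z;x)=e^{-n\phi(z)}\det L(z;x)
$$
has the following property. For all $z\in U$, all $J\ge0$ and all deterministic $rn\times J$ matrices $Y_1,Y_2$ of norm at most $2$,
\begin{equation}\label{eq:gauss}
\big\|f\det(Y_1^*R_1Y_2)\big\|_\kappa\le C^{J+1}(J/n)^{J/2}.
\end{equation}
\end{lemma}

The function in \eqref{eq:gauss} is a polynomial in $x$, by Jacobi's formula for the minors of an inverse. For $J=0$ the bound reads $\|f\|_\kappa\le C$.

\begin{proof}
\emph{The free model.} Let $c',c''$ be copies of $c$, the three families being free, and put $\tilde c_\ell=c_\ell+\sqrt{\kappa/2}(c'_\ell+\mathrm ic''_\ell)$ for each letter $\ell$. Fix $\kappa$ so small that $L(z;\tilde c)$ is invertible on $\overline U$. Since $\tau(\tilde c_\ell\tilde c_{\ell'})=\tau(c_\ell c_{\ell'})$, every word has the same trace in $\tilde c$ as in $c$. So $(\id\otimes\tau)L(z;\tilde c)^{-1}=R_0$ near $0$, and hence on $U$.

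Let $\phi$ be the primitive of $(\Tr\otimes\tau)(L^{-1}\partial_zL)(z;\tilde c)$ on $U$ that vanishes at $0$. Along a path $A_t$ of invertible elements, the trace of $\log|A_t|$ has as derivative the real part of the trace of $A_t^{-1}\dot A_t$. As $L(0;\tilde c)$ is unitriangular, this gives $\operatorname{Re}\phi(z)=(\Tr\otimes\tau)\log|L(z;\tilde c)|$.

For the rest of the proof $L=L(z;\tilde g)$. We apply Lemma \ref{lem:free} to $S=\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$. Split each $X_\ell(g)$ into its off-diagonal and diagonal parts. For the off-diagonal parts, $\E[X_\ell X_{\ell'}]=(1-\frac1n)\tau(c_\ell c_{\ell'})I$. For the diagonal parts, this expectation is $n^{-1}I$ times a constant. All these covariances are scalar. By the noncrossing pairing formula, $\id\otimes\tau$ is therefore scalar on words in the free versions of these matrices, and the free version of $L$ is isomorphic, with its traces, to
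$$
L(z;s\tilde c+t\tilde b),\qquad s=\sqrt{1-1/n},\quad t=n^{-1/2}.
$$
Here $\tilde b$ is a fixed family of linear combinations of centered semicirculars, free from $\tilde c$. Near $(s,t)=(1,0)$ this element is invertible, and the traces of its inverse and of the logarithm of its modulus are smooth in $(s,t)$ and even in $t$, uniformly on $\overline U$. So they differ from $R_0$ and $\operatorname{Re}\phi$ by $O(1/n)$. By Lemma \ref{lem:free}(1), for a small fixed $\delta$ the event $\mathcal E$ that all singular values of $L$ lie in $[\delta,1/\delta]$ has probability at least $1-e^{-c_0n}$. We take $\delta$ so that $\operatorname{sp}|S_{\rm free}|$ lies in this interval as well.

\emph{The determinant.} Choose a smooth even $\psi\ge\log|\cdot|$ that equals $\log|t|$ for $|t|\ge\delta$, and put $\Delta=\exp(\frac12\Tr\psi(S)-n\operatorname{Re}\phi)$. Then $|f|\le\Delta$. Write $\psi$ as a function in $C_c^\infty$ plus a function of at most linear growth that vanishes on $[-1/\delta,1/\delta]$. Lemma \ref{lem:free}(2) for the first and the bound on $\Prob(\mathcal E^c)$ for the second give $\E\log\Delta=O(1)$.

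As a function of the underlying standard Gaussians, $S$ is $Cn^{-1/2}$-Lipschitz in Hilbert--Schmidt norm. So $\log\Delta$ is $C$-Lipschitz, and Gaussian concentration gives $\|\Delta\|_{L^4}\le C$. This settles $J=0$.

\emph{The minors.} We may assume $1\le J\le rn$. Choose $\varphi\in C_c^\infty$ equal to $1/t$ for $\delta\le|t|\le1/\delta$, and let $\tilde R$ be the lower left block of $\varphi(S)$. On $\mathcal E$ we have $\tilde R=L^{-1}$. The matrix $M=Y_1^*(\tilde R-R_0)Y_2$ is $Cn^{-1/2}$-Lipschitz in Hilbert--Schmidt norm. Its entries therefore have variance $O(1/n)$, and they have mean $O(1/n)$ by Lemma \ref{lem:free}(2). By concentration, $\|M\|_{\rm HS}$ has $L^{4J}$ norm at most $CJ/\sqrt n$. Since $|\det M|\le(\|M\|_{\rm HS}/\sqrt J)^J$,
$$
\|\det M\|_{L^4}\le (CJ/n)^{J/2}.
$$

Outside $\mathcal E$ we use the inequality $s_j(R_1)\le s_j(L^{-1})+\|R_0\|$ for singular values. It shows that $|\det L\det(Y_1^*R_1Y_2)|$ is at most $4^J$ times the product of the singular values $s$ of $L$, with the $J$ smallest replaced by $1+\|R_0\|s\le Ce^{\psi(s)}$. Thus $|f\det(Y_1^*R_1Y_2)|\le C^J\Delta$ everywhere. The left side of \eqref{eq:gauss} is now at most
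$$
\|\Delta\|_{L^4}\big(\|\det M\|_{L^4}+C^Je^{-c_0n/4}\big),
$$
and $e^{-c_0n/4}\le(CJ/n)^{J/2}$.
\end{proof}

\section{Expansion of the characteristic function}

We treat the determinant and the resolvent together. Let $u=\mathbf e_s\otimes\mathsf u$ and $v=\mathbf e_t\otimes\mathsf v$, where $s,t$ are states and $\mathsf u,\mathsf v\in\CC^n$ have norm at most one. The polynomial $F(x)$ and the number $\iota\in\{0,1\}$ will be given by one of three cases:
\begin{enumerate}
\item[(I)] $F=f$ and $\iota=0$;
\item[(II)] $F=f\,v^*R_1u$, where $\mathsf u=\mathsf v$ is a coordinate vector, and $\iota=0$;
\item[(III)] $F=f\,v^*R_1u$, where $\mathsf u,\mathsf v$ have disjoint supports, and $\iota=1$.
\end{enumerate}
All bounds below are uniform in $z\in U$ and in $\mathsf u,\mathsf v$.

\subsection{Diagrams}

A \emph{step} $\beta$ consists of an arrow $\sigma$, a position $(i,j)$ in $X_{\ell(\sigma)}$, and one coordinate $x_\beta$ of the site $e$ on which that entry depends. We say that $\beta$ goes from $i$ to $j$ along $e$, and put $\beta^-=(\sigma^-,i)$, $\beta^+=(\sigma^+,j)$. Then
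$$
L(x+y)=L(x)-\sum_\beta b_\beta y_\beta\,\mathbf e_{\beta^-}\mathbf e_{\beta^+}^T,\qquad |b_\beta|\le C .
$$

A \emph{diagram} $D=(B,\pi)$ consists of a set $B$ of steps on which both maps $\beta\mapsto\beta^\pm$ are injective, and a partially defined injection $\pi$ of $B$ into itself. We require that whenever $\pi(\beta)=\beta'$, the step $\beta'$ starts at the vertex where $\beta$ ends, and their arrows satisfy $\sigma^+\rightsquigarrow(\sigma')^-$.

The maximal chains and the cycles of $\pi$ are walks in the multigraph of sites. We call them the \emph{open} and the \emph{closed strands}. A strand spells a word, and a closed strand is \emph{null} if its word is trivial. We attach the following data to $D$:
\begin{itemize}
\item $J$, the number of open strands;
\item $H$, the set of sites used by $B$, and $H_1\subset H$, those used by strands that are not null;
\item $K=|H_1|$, and $\nu=n/K$ when $K\ge1$;
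\item the multi-index $\mm=(\mm_e)$ with $y^{\mm}=\prod_{\beta\in B}y_\beta$, and $m_e=|\mm_e|$.
\end{itemize}
At most $r$ steps of $B$ start at a given vertex. Hence $m_e\le2r$, $J\le2rK$, $\nu\ge1/r$, and at most $C^{|H|}$ diagrams have a given $H$. In particular an exponent of $\nu$ that is $O(K)$ can be increased by $O(K)$ at the cost of a factor $C^K$.

For a multi-index $\mm$, let $\partial\mm$ be the set of vertices of odd degree in the graph $\{e:m_e\text{ odd}\}$, where loops count twice.

\begin{lemma}\label{lem:taylor}
We have $F(x+y)=\sum_Dy^{\mm(D)}F_D(x)$, where the $F_D$ are polynomials in $x$, holomorphic in $z$, with the following properties.
\begin{enumerate}
\item If $K=0$, then $F_D$ is $F$ times a number of modulus at most $C^{|H|}$.
\item If $K\ge1$, then
$$
\|F_D\|_\kappa\le C^{|H|}\,\nu^{-J/2}\,n^{-\iota/2}\,\omega(H_1),
$$
where $\omega\ge0$ is a function such that the average of $\omega(H_1)^2$ over all relabellings of $[n]$ is at most $C^K$.
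\item Every monomial $x^{\bs}$ of $F_D$ satisfies $|\partial\bs\,\triangle\,\partial\mm(D)|\le2\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Sylvester's identity and the expansion in principal minors,
$$
f(x+y)=f(x)\sum_B\prod_{\beta\in B}(-b_\beta y_\beta)\,\det\big(L^{-1}(\beta^+,\beta'^-)\big)_{\beta,\beta'\in B}.
$$
The minor vanishes unless $\beta\mapsto\beta^\pm$ are injective. Adding a multiple of $uv^*$ to $L$ and differentiating gives the same expansion for $f\,v^*L^{-1}u$, with each minor bordered by the corresponding entries of $L^{-1}u$ and $v^*L^{-1}$ and by the corner $v^*L^{-1}u$. For $f\,v^*R_1u$ the corner becomes $v^*R_1u$.

In the block indexed by $B$, write $L^{-1}=R_0+R_1$ and expand the determinant. The positions at which $R_0$ is chosen form a partial injection $\pi$, and by \eqref{eq:pattern} only diagrams contribute. For fixed $\pi$, the remaining factors sum, up to sign, to the complementary minor. Its rows belong to the last steps of the open strands and its columns to their first steps. So $F_D$ is a number of modulus at most $C^{|H|}$, times $f$, times a $J\times J$ minor of $R_1$, bordered as above in cases (II) and (III). This gives (1). In case (I) it also gives (2) with $\omega=1$, by Lemma \ref{lem:gauss}.

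In cases (II) and (III), split the border into its $R_0$ and $R_1$ parts too. Let $\mathsf u_V,\mathsf v_V$ be the restrictions to $V=V(H_1)$. The relevant entries of $R_0u$ and $v^*R_0$ are at most $C\|\mathsf u_V\|$ and $C\|\mathsf v_V\|$. Expanding along them and using Lemma \ref{lem:gauss} in sizes $J+1$, $J$ and $J-1$, we get (2) with
$$
\omega(H_1)=n^{(1+\iota)/2}\big(n^{-1/2}+\|\mathsf u_V\|\big)\big(n^{-1/2}+\|\mathsf v_V\|\big).
$$
Under a uniform relabelling, $\|\mathsf u_V\|^2$ and $\|\mathsf v_V\|^2$ have mean at most $2K/n$. Their product has mean at most $2K/n$ in case (II) and at most $(2K/n)^2$ in case (III). In both cases $\omega^2$ has mean at most $CK^2$.

For (3), take signs $\varepsilon\in\{\pm1\}^n$ and write $\varepsilon^O=\prod_{i\in O}\varepsilon_i$. Multiply $x_e$ by $\varepsilon_i\varepsilon_j$, where $i,j$ are the endpoints of $e$. This multiplies $x^{\bs}$ by $\varepsilon^{\partial\bs}$ and conjugates $L$ and $R_1$ by $I_r\otimes\operatorname{diag}(\varepsilon)$. The endpoints of the open strands, counted modulo two, form $\partial\mm(D)$. So $F_D$ is multiplied by $\varepsilon^{\partial\mm(D)}$ in case (I), with an extra factor $\varepsilon_i\varepsilon_j$ for the bordered minor with $\mathsf u=\mathbf e_i$, $\mathsf v=\mathbf e_j$. Case (II) has $i=j$, and case (III) follows by linearity.
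\end{proof}

The next lemma is where the crossing numbers enter.

\begin{lemma}\label{lem:crossing}
For every diagram, the sites of $H\setminus H_1$ have $k_e=\infty$, and $J\ge\chi(H_1)$. Moreover there are integers $d_e$, $e\in H_1$, with $1\le d_e\le m_e\le k_ed_e$, such that the sets $H_t=\{e\in H_1:d_e\ge t\}$ satisfy
\begin{equation}\label{eq:euler}
J\ge\sum_{t\ge1}\chi(H_t).
\end{equation}
\end{lemma}

\begin{proof}
By the definition of $\rightsquigarrow$, the word of a strand is obtained from a contiguous subword of a product of monomials by deleting trivial subwords. Hence its walk traverses each $a$-edge of the Cayley tree at most $k_a$ times. For a closed strand the same holds for every power of its word. The powers of a trivial word repeat the same closed walk, so a null strand only uses sites with $k_e=\infty$.

A step that follows the orientation of a site of index $a$ reads $\gamma_a$, and a step against it reads $\gamma_a^{-1}$. On loops we use this rule to define the direction of a step, choosing the forward direction if $\gamma_a^2=1$. A closed walk in a tree can be erased by cancelling immediate reversals, so its word is trivial. Thus every component of $H_1$ that is a tree contains an open strand. The other components have $\chi\le0$, and therefore $J\ge\chi(H_1)$.

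Now fix a strand that is not null. Let $\Gamma_0$ be the trivial subgroup if the strand is open. If it is closed, choose a starting step and let $\Gamma_0$ be generated by its word $w\neq1$. Consider the graph on $[n]\times(\Gamma_0\backslash\Gamma)$ that has, for each site $e$ of index $a$ from $i$ to $j$ and each coset $\Gamma_0\gamma$, an edge \emph{above $e$} from $(i,\Gamma_0\gamma)$ to $(j,\Gamma_0\gamma\gamma_a)$. Lift the strand to this graph, starting from the coset $\Gamma_0$, and keep the vertices and edges that it visits. The resulting graph is connected, so it has $\chi\le1$. If the strand is closed, its lift is a closed walk with nontrivial word. The graph is then not a tree, and $\chi\le0$.

Each edge above $e$ is traversed at most $k_e$ times by the lift. For an open strand this is the bound on the Cayley tree. For a closed strand, the traversals of one edge correspond to distinct steps of $w$ whose edges in the Cayley tree lie in one $\Gamma_0$-orbit. After shifts by multiples of the period, these become distinct steps of $\cdots www\cdots$ along a single edge of the tree. So there are at most $k_e$ of them.

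Let $\mathcal S$ be the disjoint union of these graphs over all strands that are not null, and let $d_e$ be the number of its edges above $e$. We have shown that $1\le d_e\le m_e\le k_ed_e$ and $\chi(\mathcal S)\le J$. Distinct edges above $e$ have distinct initial points and distinct terminal points. Hence $\mathcal S$ has at least $\max_{e\ni i}d_e$ vertices above $i$, and
$$
J\ge\chi(\mathcal S)\ge\sum_{i\in V(H_1)}\max_{e\ni i}d_e-\sum_{e\in H_1}d_e=\sum_{t\ge1}\big(|V(H_t)|-|H_t|\big).\qedhere
$$
\end{proof}

For the product in Theorem \ref{thm:product} the picture is simple. There $R_0=I$, the strands are walks whose sites have indices $1,\dots,q$ in cyclic order, no strand is null, and $d_e=m_e$.

\subsection{Hermite expansion and a second moment inequality}

Define Hermite polynomials by $\sum_{\mm}t^{\mm}\He_{\mm}(x)/\mm!=\exp(t\cdot x-t\cdot t/2n)$. From this generating function, every polynomial $F$ satisfies
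\begin{equation}\label{eq:hermite}
F(x)=\sum_{\mm}\frac{\E F^{(\mm)}(g)}{\mm!}\He_{\mm}(x),\qquad
\|F\|_\kappa^2=\sum_{\mm}\frac{|\E F^{(\mm)}(g)|^2}{\mm!}\Big(\frac{1+\kappa}{n}\Big)^{|\mm|},
\end{equation}
where $F^{(\mm)}$ is the partial derivative. Call a polynomial \emph{multilinear} if it has degree at most one in each vector $x_e$. Let $Q_D$ be the part of the Hermite expansion of $F_D$ that is multilinear and does not involve the sites of $H$. Then $\|Q_D\|_\kappa\le\|F_D\|_\kappa$. Property (3) of Lemma \ref{lem:taylor} passes to $Q_D$, because $\He_{\bs}$ and $x^{\bs}$ transform in the same way under sign changes.

Split each multi-index in \eqref{eq:hermite} into its part on the sites of degree at least two and its part on the sites of degree one. Since $F^{(\mm)}/\mm!=\sum_{\mm(D)=\mm}F_D$, we obtain the identity
\begin{equation}\label{eq:expansion}
F(x)=\sum_D\ \prod_{e\in H}\He_{\mm_e}(x_e)\ Q_D(x),
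\end{equation}
where from now on \emph{only diagrams with $m_e\ge2$ for all $e\in H$ are considered}. The empty diagram is included.

To estimate sums of this form, for a random variable $h$ that has been declared even or odd we set
$$
\NN(h)=\E|h|^2+\begin{cases}n^2|\E h|^2,& h\text{ even},\\ n\,|\E h|^2,& h\text{ odd}.\end{cases}
$$
For each parity, $\NN^{1/2}$ is a norm.

\begin{lemma}\label{lem:L2}
Suppose that each site $e$ carries a centered complex random vector $x_e$ with $\E|b\cdot x_e|^2\le(1+\kappa/2)|b|^2/n$ for all $b$, and a list of at most $C_0$ square integrable random variables, each declared even or odd. Suppose that different sites are independent.

A \emph{pattern} $\bp$ is a set of sites with one listed variable chosen at each. Let $h_\bp$ be the product of these variables, and $\partial\bp$ the set of vertices of odd degree in the graph of the sites with odd variables. Let $Q_\bp$ be multilinear polynomials not involving the sites of $\bp$. Assume that for each $\bs$ there is $O(\bs)\subset[n]$ such that $|\partial\bp\,\triangle\, O(\bs)|\le2\iota$ whenever $x^\bs$ occurs in $Q_\bp$. Then
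$$
\E\Big|\sum_\bp h_\bp Q_\bp(x)\Big|^2\le Cn^\iota\sum_\bp\|Q_\bp\|_\kappa^2\prod_{h\in\bp}C\NN(h),
$$
where $C$ depends only on $\kappa,q,C_0$.
\end{lemma}

\begin{proof}
Write $h=h^\circ+\E h$, and let $Q[\bs]$ be the coefficient of $x^\bs$ in $Q$. The sum equals
$$
\sum_{\mathbf a,\bs}h^\circ_{\mathbf a}\,x^\bs\,\zeta(\mathbf a,\bs),\qquad
\zeta(\mathbf a,\bs)=\sum_{\mathbf b}\E[h_{\mathbf b}]\,Q_{\mathbf a\cup\mathbf b}[\bs],
$$
where the patterns $\mathbf a,\mathbf b$ and the multi-index $\bs$ have disjoint sets of sites. At one site,
$$
\E\Big|b_0+b\cdot x_e+\sum_hb_hh^\circ\Big|^2\le|b_0|^2+\frac{1+\kappa}{n}|b|^2+C\sum_h|b_h|^2\,\E|h|^2 .
$$
This is an inequality between positive semidefinite matrices, so it is preserved under tensor products over the sites. The second moment is therefore at most
\begin{equation}\label{eq:tensor}
\sum_{\mathbf a,\bs}\Big(\frac{1+\kappa}n\Big)^{|\bs|}|\zeta(\mathbf a,\bs)|^2\prod_{h\in\mathbf a}C\,\E|h|^2 .
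\end{equation}

Give weight $n^{-2}$ to an even variable and $(8qC_0n)^{-1}$ to an odd one, and let $\varpi(\mathbf b)$ be the product of the weights in $\mathbf b$. We claim that for every $O\subset[n]$,
\begin{equation}\label{eq:CW}
\sum_{\mathbf b:\,|\partial\mathbf b\triangle O|\le2\iota}\varpi(\mathbf b)\le Cn^\iota .
\end{equation}
This is the high temperature expansion of the Curie--Weiss model. Enlarge each list to exactly $C_0$ variables of each parity. For uniform signs $\varepsilon$ with sum $S$, we have
$$
\Theta(\varepsilon):=\sum_{\mathbf b}\varpi(\mathbf b)\varepsilon^{\partial\mathbf b}=\prod_{e}\Big(1+\frac{C_0}{n^2}+\frac{\varepsilon_i\varepsilon_j}{8qn}\Big)\in\big[0,Ce^{S^2/8n}\big],
$$
where $i,j$ are the endpoints of $e$. The left side of \eqref{eq:CW} is $\E[\varepsilon^O\Theta]$ if $\iota=0$, and $\E[\varepsilon^O(1+S+\frac12(S^2-n))\Theta]$ if $\iota=1$. Since $\E e^{S^2/4n}\le\sqrt2$, the claim follows.

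Only patterns $\mathbf b$ with $|\partial\mathbf b\,\triangle\,\partial\mathbf a\,\triangle\, O(\bs)|\le2\iota$ contribute to $\zeta(\mathbf a,\bs)$. By Cauchy--Schwarz and \eqref{eq:CW},
$$
|\zeta(\mathbf a,\bs)|^2\le Cn^\iota\sum_{\mathbf b}\frac{|\E h_{\mathbf b}|^2}{\varpi(\mathbf b)}\,|Q_{\mathbf a\cup\mathbf b}[\bs]|^2 .
$$
Insert this in \eqref{eq:tensor}, and sum over $\bs$ and over the splittings $\bp=\mathbf a\cup\mathbf b$.
\end{proof}

\section{The contribution of the heavy tails}

We now assume the hypotheses of Theorem \ref{thm:main}, and show that the diagrams with $K\ge1$ are negligible in \eqref{eq:expansion}. For a site $e$ with $k=k_e$ set
$$
T_e=n^{1/(2k)},\qquad y_e=n^{-1/2}+\big(|x_e|+|x_e|^{k}\big)1_{|x_e|\le T_e}.
$$
If $k=\infty$, we take $T_e=1$ and omit $|x_e|^k$. For a multi-index $\mm$ at $e$ of degree $2\le m\le2r$, define
$$
h=\He_\mm(x_e)1_{|x_e|\le T_e}=h^\lo+h^\hi .
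$$
Here $h^\lo=\He_\mm(x_e)1_{|\xi_e|\le n^{1/16}}$ if $m\ge3$, and $h^\lo$ is this variable minus its mean if $m=2$. All three variables are given the parity of $m$.

\begin{lemma}\label{lem:site}
There is a sequence $\epsilon_n\to0$ such that at every site:
\begin{enumerate}
\item $\E y_e^2\le C/n$ and $\Prob(|x_e|>T_e)\le\epsilon_nn^{-2}$.
\item If $2\le d\le m\le kd$, then $\E[|h^\lo|y_e^{2-d}]\le C/n$ and $\E[|h^\hi|y_e^{2-d}]\le\epsilon_n/n$.
\item $\NN(h^\lo)\le Cn^{-3/2}$ and $\NN(h^\hi)\le Cn^{2r+2}$.
\item If $k=\infty$, then $\NN(h)\le Cn^{-2}$.
\item If $m\le k$, then $\NN(h^\lo),\NN(h^\hi)\le\epsilon_n/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $|\He_\mm(x_e)|\le C(n^{-m/2}+|x_e|^m)$. Put $M_p=\E[|x_e|^p1_{|x_e|\le T_e}]$, and let $\alpha$ be the exponent of the site. Since $\sqrt n\,T_e=n^{2/\alpha}$, the tail bound $o(t^{-\alpha})$ gives $\Prob(|x_e|>T_e)=o(n^{-2})$. Integrating it gives
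\begin{equation}\label{eq:Mp}
M_p=o(n^{-2}T_e^p)\ \text{ if }p>\alpha,\qquad \E[|x_e|^21_{|x_e|>T_e}]=o(n^{-2}T_e^2)\ \text{ if }\alpha>2 .
\end{equation}
In particular $M_{2k}=o(1/n)$ for $2\le k<\infty$. Together with the finite variance, this proves (1) for every $k$, and also
$$
\E\big[y_e^21_{|\xi_e|>n^{1/16}}\big]=o(1/n).
$$
If $d\le m\le kd$, then $|h|\le Cy_e^d$. The mean subtracted when $m=2$ is $o(1/n)$, because $\E\He_\mm(x_e)=0$ in that case. This proves (2).

Part (3) follows from $|h^\lo|\le Cn^{-7m/16}$, from $\E h^\lo=0$ when $m=2$, and from $|h|\le Cn^{r}$.

If $k=\infty$, four moments give $M_3\le Cn^{-3/2}$ and $M_p\le Cn^{-2}$ for $p\ge4$. For $m=2$ we have $\E h=-\E[\He_\mm(x_e)1_{|x_e|>T_e}]$, which is $o(n^{-2})$ by \eqref{eq:Mp}. This proves (4).

For (5) it remains to show that $\NN(h)=o(1/n)$ when $2\le m\le k<\infty$. Now $T_e^m\le\sqrt n$ and $2<\alpha<4$. So \eqref{eq:Mp} gives $\E|h|^2\le C(n^{-2}+M_{2m})=o(1/n)$. For even $m$ it gives $\E h=o(n^{-3/2})$, using the second estimate if $m=2$ and the first if $m\ge4$. For odd $m$, $|\E h|\le Cn^{-3/2}+C(M_2M_{2m-2})^{1/2}=o(1/n)$.
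\end{proof}

Next we exclude clusters of unusually large entries. For $A\ge1$, let $\mathcal G_A$ be the event that $|x_e|\le T_e$ for every site, and that
\begin{equation}\label{eq:good}
\prod_{e\in H'}y_e^2\le A^K(n/K)^{\chi(H')}
\end{equation}
for every $K\ge1$ and every set $H'$ of at most $K$ sites. It does not depend on $z,\mathsf u,\mathsf v$.

\begin{lemma}\label{lem:count}
For $K\ge1$ put $\nu=n/K$ and $\mathsf w(H')=n^{-|H'|}\nu^{-\chi(H')}$. Then
\begin{equation}\label{eq:count}
\sum_{|H'|\le K}\mathsf w(H')\le C^K,\qquad \sum_{|H_1|=K}\mathsf w(H_1)\,\omega(H_1)^2\le C^K .
\end{equation}
Moreover $\Prob(\mathcal G_A^c)\le C/A+o(1)$.
\end{lemma}

\begin{proof}
A set of $l\le K$ sites on $p\le2K$ vertices has $\mathsf w=K^{-l}\nu^{-p}$. The number of such sets is at most
$$
\binom np\binom{4qK^2}{l}\le\nu^pK^l\,\frac{K^p}{p!}\,\frac{(4qK)^l}{l!}\le\nu^pK^le^{(1+4q)K}.
$$
This gives the first bound. The second follows by averaging, since $\mathsf w$ is invariant under relabelling. By Markov's inequality and Lemma \ref{lem:site}(1), \eqref{eq:good} fails for a given $K$ and $H'$ with probability at most $(C/A)^K\mathsf w(H')$. Sum over $H'$ and $K$, and use the second half of Lemma \ref{lem:site}(1).
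\end{proof}

Write $h_e$ for the variable $h$ belonging to $\mm_e$, and define the main term
$$
\MM_F(x)=\sum_{D:\,K=0}\ \prod_{e\in H}h_e\ Q_D(x).
$$
If all crossing numbers are finite, only the empty diagram appears, and $\MM_F$ is just the multilinear part of the Hermite expansion of $F$.

\begin{proposition}\label{prop:main}
We have $\E|\MM_F|^2\le C\|F\|_\kappa^2$. For each fixed $A$, uniformly in $z\in U$ and in $\mathsf u,\mathsf v$,
$$
\E\big[1_{\mathcal G_A}|F(x)-\MM_F(x)|\big]\to0 .
$$
\end{proposition}

\begin{proof}
When applying Lemma \ref{lem:L2} we merge diagrams that have the same pattern. There are at most $C^{|H|}$ of them, so by Cauchy--Schwarz this costs a factor $C^{|H|}$.

If $K=0$, all strands are closed and $\partial\mm(D)=\emptyset$. So in all three cases Lemma \ref{lem:L2} applies to $\MM_F$ with $O(\bs)=\emptyset$ and with $0$ in place of $\iota$. By Lemmas \ref{lem:taylor}(1), \ref{lem:crossing} and \ref{lem:site}(4),
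\begin{equation}\label{eq:mainterm}
\E|\MM_F|^2\le C\|F\|_\kappa^2\sum_H(Cn^{-2})^{|H|}\le C\|F\|_\kappa^2 .
\end{equation}

On $\mathcal G_A$ we may replace each $\He_{\mm_e}(x_e)$ in \eqref{eq:expansion} by $h_e$. For $e\in H_1$, expand $h_e=h_e^\lo+h_e^\hi$ and call $e$ \emph{light} or \emph{heavy} according to the choice. Fix $K\ge1$ and $K_0=|H\setminus H_1|$. Let $Z^\lo$ be the sum of the resulting terms with fewer than $\theta K$ heavy sites, and $Z^\hi$ the sum of the others, where $\theta=1/(8r+14)$. Constants may now depend on $A$. By Lemmas \ref{lem:crossing} and \ref{lem:site}(4), the sum over $H\setminus H_1$ contributes to each second moment below a factor
$$
\binom{qn^2}{K_0}(Cn^{-2})^{K_0}\le \frac{C^{K_0}}{K_0!}.
$$

\emph{Few heavy sites.} By Lemma \ref{lem:site}(3), the product of the quantities $\NN$ over $H_1$ is at most
$$
C^Kn^{-\frac32(1-\theta)K+(2r+2)\theta K}=C^Kn^{-5K/4}.
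$$
Apply Lemma \ref{lem:L2} with $O(\bs)=\partial\bs$. Lemma \ref{lem:taylor}, the inequality $J\ge\chi(H_1)$ and \eqref{eq:count} give
\begin{equation}\label{eq:few}
\E|Z^\lo|^2\le\frac{C^{K+K_0}}{K_0!}\,n^{-K/4}\sum_{|H_1|=K}\mathsf w(H_1)\omega(H_1)^2\le\frac{C^{K+K_0}}{K_0!}\,n^{-K/4}.
\end{equation}

\emph{Many heavy sites.} Here we use the triangle inequality on $H_2$ and a second moment on the remaining sites. Let $\mathfrak o$ denote the set $H_2$ together with $\mm_e$, $d_e$ and the choice of light or heavy for every $e\in H_2$. Each $H_2$ has at most $C^K$ such decorations. Write
$$
Z^\hi=\sum_{\mathfrak o}h_{\mathfrak o}Z_{\mathfrak o},
$$
where $h_{\mathfrak o}$ is the product of the chosen variables on $H_2$. The sum $Z_{\mathfrak o}$ does not involve the sites of $H_2$, so it is independent of them. The data $\mathfrak o$ determine $\chi_*=\sum_{t\ge3}\chi(H_t)$ and the number $p$ of heavy sites in $H_2$.

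On $\mathcal G_A$, \eqref{eq:good} gives
$$
\prod_{e\in H_2}y_e^{d_e-2}=\prod_{t=3}^{2r}\prod_{e\in H_t}y_e\le C^K\nu^{\chi_*/2}.
$$
Multiply and divide $h_{\mathfrak o}$ by this product, use the bound, and then drop the indicator of $\mathcal G_A$. Independence and Lemma \ref{lem:site}(2) yield
\begin{equation}\label{eq:outer}
\E\big[1_{\mathcal G_A}|h_{\mathfrak o}Z_{\mathfrak o}|\big]\le C^K\nu^{\chi_*/2}\,\epsilon_n^{p}\,n^{-|H_2|}\,\big(\E|Z_{\mathfrak o}|^2\big)^{1/2}.
\end{equation}

The sites of $H_1\setminus H_2$ have $d_e=1$. Hence $m_e\le k_e$, and Lemma \ref{lem:site}(5) applies to them. Use Lemma \ref{lem:L2} with $O(\bs)=\partial\bs\,\triangle\,\partial(\mm|_{H_2})$, followed by Lemma \ref{lem:taylor} and \eqref{eq:euler}:
\begin{equation}\label{eq:inner}
\E|Z_{\mathfrak o}|^2\le\frac{C^{K+K_0}}{K_0!}\Big(\frac{\epsilon_n}{n}\Big)^{K-|H_2|}\sum_{\substack{H_1\supset H_2\\|H_1|=K}}\nu^{-\chi(H_1)-\chi(H_2)-\chi_*}\,\omega(H_1)^2 .
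\end{equation}
The powers $\nu^{\pm\chi_*/2}$ cancel between \eqref{eq:outer} and \eqref{eq:inner}. Also $p+K-|H_2|\ge\theta K$ whenever $Z_{\mathfrak o}$ is not an empty sum. The left side of \eqref{eq:outer} is thus at most
$$
\frac{C^{K+K_0}}{\sqrt{K_0!}}\,\epsilon_n^{\theta K/2}\,\mathsf w(H_2)^{1/2}\Big(\sum_{H_1\supset H_2,\ |H_1|=K}\mathsf w(H_1)\omega(H_1)^2\Big)^{1/2}.
$$
Sum over $\mathfrak o$ by Cauchy--Schwarz. As each $H_1$ has $2^K$ subsets, \eqref{eq:count} gives
\begin{equation}\label{eq:many}
\E\big[1_{\mathcal G_A}|Z^\hi|\big]\le\frac{C^{K+K_0}}{\sqrt{K_0!}}\,\epsilon_n^{\theta K/2}.
\end{equation}

Finally, sum the square root of \eqref{eq:few} and the bound \eqref{eq:many} over $K\ge1$ and $K_0\ge0$. The total is $O(n^{-1/8}+\epsilon_n^{\theta/2})$.
\end{proof}

\section{Absence of outliers and finite rank perturbations}

The main term is square integrable, so we can now truncate the entries. Given a small $\delta>0$, truncate each $\xi_e$ at a large constant, center it and restore the identity covariance. This gives bounded vectors $\xi'_e$ with $\|\xi_e-\xi_e'\|_{L^2}\le\delta$, and with $\|\xi_e-\xi_e'\|_{L^4}\le\delta$ if $k_e=\infty$. Put $x'=n^{-1/2}\xi'$. Proposition \ref{prop:main} applies to $x'$ with the same polynomials $F$ and $Q_D$.

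\begin{lemma}\label{lem:trunc}
For large $n$ we have $\sup_{z\in U}\E|\MM_f(x)-\MM_f(x')|^2\le C\delta^2$, with $C$ independent of $\delta$.
\end{lemma}

\begin{proof}
Consider a site with $k_e=\infty$, and let $h'$ be the variable $h$ evaluated at $x'_e$. Note that $n^{m/2}\He_\mm(x_e)$ is a fixed polynomial of degree $m$ in $\xi_e$. Hence $n\|h-h'\|_{L^2}\le C\delta+o(1)$ for $m=2$, and $n^{m/2}|\E h-\E h'|\le C\delta+o(1)$ for $m=3,4$. By \eqref{eq:Mp}, the second moments of $h,h'$ are $o(n^{-2})$ for $m\ge3$, and their means are $o(n^{-2})$ for $m=2$ and $m\ge5$. Thus $\NN(h-h')\le C\delta^2n^{-2}$ for large $n$.

For complex $t$, let $\MM(t)$ be obtained from $\MM_f(x)$ by replacing each $h$ by $h+t(h'-h)$, and the argument of each $Q_D$ by $x+t(x'-x)$. For $|t|\le c_0/\delta$ the hypotheses of Lemma \ref{lem:L2} hold, and the proof of \eqref{eq:mainterm} gives $\E|\MM(t)|^2\le C$. Since $\MM(t)$ is an $L^2$-valued polynomial, Cauchy's estimate gives $\|\MM(1)-\MM(0)\|_{L^2}\le C\delta$.
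\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\operatorname{Hol}(U)$ be the space of holomorphic functions on $U$ with locally uniform convergence. By the mean value inequality, a bound on the first moment of a random holomorphic function, uniform in $z\in U$, bounds the first moment of its supremum on each compact subset. Combining this with Proposition \ref{prop:main} and Lemma \ref{lem:count}, and letting $A\to\infty$ after $n\to\infty$, we get
$$
f(\cdot\,;x)-\MM_f(x)\to0,\qquad f(\cdot\,;x')-\MM_f(x')\to0
$$
in probability in $\operatorname{Hol}(U)$. By Montel's theorem all these sequences are tight.

Let $\mathcal Z\subset\operatorname{Hol}(U)$ be the set of functions that equal $1$ at $0$ and have no zeros. It is closed by Hurwitz's theorem. We first check that every limit in law of $f(\cdot\,;x')$ lies in $\mathcal Z$ almost surely. Apply Lemma \ref{lem:free}(3), with the free model identified as in Lemma \ref{lem:gauss} but with $\kappa=0$. For each $z\in\overline U$, with probability $1-o(1)$, the singular values of $L(z;x')$ lie in a compact subset of $(0,\infty)$ that does not depend on $z$. As $L$ is affine in $z$, a finite net shows that with probability $1-o(1)$ it is invertible on all of $\overline U$. Since $f(0;x')=1$, on this event $f(\cdot\,;x')\in\mathcal Z$.

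Now let $f_\infty$ be a limit in law of $f(\cdot\,;x)$ along a subsequence. For each $\delta$, pass to a further subsequence along which $(f(\cdot\,;x),f(\cdot\,;x'))$ converges in law to $(f_\infty,f_\infty^\delta)$. Then $f^\delta_\infty\in\mathcal Z$ almost surely, and $\sup_z\E|f_\infty(z)-f^\delta_\infty(z)|^2\le C\delta^2$ by Lemma \ref{lem:trunc} and Fatou's lemma. Letting $\delta\to0$ shows that $f_\infty\in\mathcal Z$ almost surely. Consequently, for every compact $\mathcal K\subset U$,
\begin{equation}\label{eq:lower}
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \Prob\Big(\min_{z\in\mathcal K}|f(z;x)|\le\eta\Big)=0 .
\end{equation}
Every compact subset of $\Omega$ is covered by finitely many such sets $\mathcal K$, for various domains $U$. By \eqref{eq:schur}, with probability $1-o(1)$ we have $\det(I-\lambda^{-1}P(X))\ne0$ for all $\lambda\in\Lambda_\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
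Consecutive letters of $(X_1\cdots X_q)^j$ have different indices. Its walk never reverses, so all $k_a=1$ and $\alpha_a=2$. It remains to show that $\rho(c_1\cdots c_q)\le1$.

On the full Fock space, $c_a=\mathsf l(\zeta_a)+\mathsf l(\bar\zeta_a)^*$, where $\mathsf l$ denotes a creation operator and $\zeta_a,\bar\zeta_a$ are unit vectors in a subspace belonging to $a$. These subspaces are mutually orthogonal, so $\mathsf l(\bar\zeta_a)^*\mathsf l(\zeta_b)=0$ for $a\ne b$. In the expansion of $(c_1\cdots c_q)^j$, only the terms with all creation operators on the left survive. Hence $\|(c_1\cdots c_q)^j\|\le qj+1$, and Theorem \ref{thm:main} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perturb}]
In cases (II) and (III), Lemma \ref{lem:gauss} gives $\|F\|_\kappa\le Cn^{-1/2}$. By Proposition \ref{prop:main},
\begin{equation}\label{eq:iso}
\sup_{z\in U}\E\big[1_{\mathcal G_A}|f\,v^*R_1u|\big]\to0
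\end{equation}
uniformly in the vectors. For general $\mathsf u,\mathsf v$ of norm at most one, let $S$ be a uniformly random subset of $[n]$. Then
$$
\mathsf u\mathsf v^*=\sum_i\mathsf u_i\bar{\mathsf v}_i\,\mathbf e_i\mathbf e_i^*+4\,\E_S\big[\mathsf u_S\mathsf v_{S^c}^*\big],\qquad\sum_i|\mathsf u_i\mathsf v_i|\le1,
$$
so \eqref{eq:iso} holds for these vectors too. Together with \eqref{eq:lower}, this shows that
\begin{equation}\label{eq:iso2}
v^*(L^{-1}-R_0)u\to0
\end{equation}
in probability, locally uniformly on $\Omega$, for all deterministic bounded $u,v\in\CC^{rn}$.

For $u,v$ in the block of the state $0$, the left side of \eqref{eq:iso2} vanishes at $z=0$. By the maximum principle it still tends to zero after division by $z$. With $z=1/\lambda$ and \eqref{eq:schur}, this is (1).

For (2), write $C_n=Y_1Y_2^*$ with boundedly many bounded columns. The ratio of determinants equals $\det(I-Y_2^*(\lambda-P(X))^{-1}Y_1)$, and (1) applies to each entry.

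In (3) we have $G_P(\lambda)=1/\lambda$, so $0\in\Sigma_P$ without any shift of $P$. A nonempty trivial word traverses some edge twice, so no nonempty path of arrows spells a trivial word, and $R_0=I$. The pencil of $X+\mathbf C$ is $L-\mathcal C$, where $I-\mathcal C$ is the pencil of $\mathbf C$. We can write $\mathcal C=Y_1M(z)Y_2^*$ with $Y_1,Y_2$ as before and $M(z)$ locally bounded. By \eqref{eq:iso2} and \eqref{eq:schur}, the ratio of determinants is
$$
\det(I-L^{-1}\mathcal C)=\det(I-\mathcal C)+o(1)=\det(I-zP(\mathbf C))+o(1).
$$
The last assertion of the theorem follows from Rouch\'e's theorem in the variable $z$.
\end{proof}

\section{Optimality of the exponents}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{The word.} Choose a product $w$ of $l$ monomials whose walk traverses some $a$-edge at least $k$ times, where $k$ is finite and $\beta<4k/(k+1)$. Write $w=w_1w_0w_2$, where $w_0$ runs from the first to the $k$-th traversal. Then
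$$
w_0=\ell_1t_1\ell_2\cdots t_{k-1}\ell_k,
$$
where the words $t_j$ are trivial, $X_{\ell_1}$ is $X_a$ or its transpose, and $X_{\ell_{j+1}}=X_{\ell_j}^T$. Appending monomials to $w$ if necessary, we assume that $w'=w_2w_1$ has length at least two.

\emph{The moduli.} Fix $\beta<\beta'<4k/(k+1)$ and put $\eta_0=4k/\beta'-k-1>0$. The function $t^{\beta'}\Prob(|\xi^a_{12}|>t)$ is unbounded, so $n^2\Prob(|\xi^a_{12}|>n^{2/\beta'})\to\infty$ along a subsequence. Along it, with probability $1-o(1)$, there are $i_0\ne j_0$ such that $\mathsf x=|X_{\ell_1}(i_0,j_0)|$ satisfies $\mathsf x^{2k}\ge n^{1+\eta_0}$.

Each off-diagonal $\xi^b_{ij}$ has modulus at least $1/2$ with positive probability. By Chernoff's bound, with probability $1-o(1)$, for all letters $\ell,\ell'$ and all $i,i'$,
\begin{equation}\label{eq:rows}
\sum_jX_\ell(i,j)^2\ge c_0,\qquad\sum_jX_\ell(i,j)^2X_{\ell'}(j,i')^2\ge c_0/n .
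\end{equation}
Condition on moduli with these properties, and let $\E_{\rm s}$ be the expectation over the independent uniform signs of the sites.

\emph{The signs.} Call a polynomial in the signs \emph{positive} if its coefficients are nonnegative. Entries of words in $X$ are positive. For positive $Z,Z'$ we have $\E_{\rm s}Z\ge0$ and $\E_{\rm s}[ZZ']\ge\E_{\rm s}Z\,\E_{\rm s}Z'$, as one checks on monomials.

A nonempty trivial word can be cut at the first return of its walk as $t=\ell t'\ell't''$, with $t',t''$ trivial and $X_{\ell'}=X_\ell^T$. Hence
$$
\E_{\rm s}t(X)_{ii}\ge\sum_jX_\ell(i,j)^2\ \E_{\rm s}t'(X)_{jj}\ \E_{\rm s}t''(X)_{ii}.
$$
By induction and \eqref{eq:rows}, $\E_{\rm s}t(X)_{ii}$ is bounded below by a positive constant, uniformly in $i$. Let $i_1=j_0$ if $k$ is odd and $i_1=i_0$ if $k$ is even. It follows that
$$
\E_{\rm s}w_0(X)_{i_0i_1}\ge c_0\mathsf x^k .
$$
Keeping only the squares of the individual paths and using \eqref{eq:rows}, we also get $\E_{\rm s}[w'(X)_{i_1i_0}^2]\ge c_0/n$.

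Fix an integer $p\ge3/\eta_0$ and put $Z=\Tr P(X)^{2pl}$. Since $P$ has nonnegative coefficients,
$$
\E_{\rm s}Z\ge c_0\E_{\rm s}\Tr\big(w_0(X)w'(X)\big)^{2p}\ge c_0\E_{\rm s}\big[(w_0(X)_{i_0i_1}w'(X)_{i_1i_0})^{2p}\big]\ge c_0\Big(\frac{\mathsf x^{2k}}n\Big)^p\ge c_0n^3 .
$$
The polynomial $Z$ has bounded degree in the signs, so $\E_{\rm s}Z^4\le C(\E_{\rm s}Z^2)^2$ by Bonami's inequality \cite{Bon}. By the Paley--Zygmund inequality, $|Z|\ge\frac12(\E_{\rm s}Z^2)^{1/2}\ge n^2$ with probability bounded away from zero. As $|Z|\le n\rho(P(X))^{2pl}$, the theorem holds with $\eta=1/(2pl)$.
\end{proof}

\end{document}
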